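# A short proof of the weak and linear convergence of an alternated inertial algorithm for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin [Ann. Math. Sci. Appl. **8** (2023), 321–345] introduced an alternated inertial projection and contraction algorithm for a solvable inclusion $0\in(A+B)x$ in a real Hilbert space, where $A$ is monotone and Lipschitz continuous. They proved weak convergence when $B$ is maximally monotone and $R$-linear convergence when $B$ is strongly monotone. We derive both theorems, for their full range of parameters, from a single one-step inequality for the extrapolated points. The proof needs no separate estimates for even and odd iterates, and it does not use the maximal monotonicity of $A+B$. It imports only the existence of the resolvent of $B$ and the weak sequential compactness of closed balls.

**AMS 2000 subject classifications:** Primary 47H05, 47J25; secondary 65K15.

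**Keywords and phrases:** Monotone inclusion, alternated inertia, relaxation, projection and contraction method, linear convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and let $B:\mathcal H\to2^{\mathcal H}$ be monotone. The *monotone inclusion problem* is to

$$\text{find } x^*\in\mathcal H \text{ such that } 0\in(A+B)x^*. \tag{1}$$

We write $\Omega$ for its solution set and assume that $\Omega\ne\emptyset$.

Forward-backward steps alone need not converge for (1), so they are followed by a correction, such as the second forward step of Tseng [1] or the projection and contraction step of He [2]. Tan and Qin [3] combined the latter with relaxation, adaptive step sizes and the alternated inertia of Mu and Peng [4]. Their main results are weak convergence for maximally monotone $B$ [3, Theorem 3.1] and $R$-linear convergence for strongly monotone $B$ [3, Theorem 3.2]. Their proof estimates the even iterates across two steps and recovers the odd ones afterwards. It quotes a step size lemma from [5], the maximality theorem for $A+B$ from [6], and Opial's lemma [7].

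Two other lines of work are close to this one. Iutzeler and Hendrickx [8, Section 3.3] pointed out, using the gradient method as an illustration, that alternated inertia is equivalent to alternated relaxation. Relaxed projections onto separating half-spaces were analyzed by Solodov and Svaiter [9, 10] (see also [11, Section 2]) and, for nonlinear kernels, by Giselsson [12] and by Marcavillaca and Roldán [13]. The shortest route to the theorems of [3] that we can assemble from the literature joins these two lines with the step size lemma. That route still rests on the maximality of $A+B$.

Our aim is a shorter, direct proof. Following the observation in [8], we study the extrapolated points instead of the iterates. One identity then gives the two bounds needed for the correction step, and one descent inequality serves both theorems. A single forward-backward step, taken at a weak cluster point, replaces the maximality theorem. The individual devices have precedents, which are credited in Remark 3.2. The contribution is the simplified proof.

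Section 2 fixes terminology, and Section 3 contains the algorithm and the proofs. Section 4 shows by an example that the descent inequality can fail in the first iterations. Section 5 compares the proof with the earlier ones.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence. Hence a bounded sequence with only one weak sequential cluster point converges weakly.

**Definition 2.1.** Let $\sigma\ge0$, and suppose that $T:\mathcal H\to2^{\mathcal H}$ satisfies

$$\langle u-v,x-y\rangle\ge\sigma\|x-y\|^2\quad\text{whenever } u\in Tx,\ v\in Ty.$$

Then $T$ is *monotone*, and it is *$\sigma$-strongly monotone* if $\sigma>0$. A monotone operator is *maximally monotone* if its graph has no proper monotone extension.

**Definition 2.2.** A sequence $\{u_n\}$ converges *$R$-linearly* to $p$ if there are $c>0$ and $\rho\in[0,1)$ with $\|u_n-p\|\le c\rho^n$ for all $n$.

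For monotone $B$ and $\gamma>0$, the resolvent $(I+\gamma B)^{-1}$ is single-valued on its domain. If $B$ is maximally monotone, this domain is all of $\mathcal H$ by Minty's theorem [14], which is also what makes the algorithm below well defined. We shall use the implication

$$y=(I+\gamma B)^{-1}(x-\gamma Ax)\quad\Longrightarrow\quad \gamma^{-1}(x-y)-(Ax-Ay)\in(A+B)y. \tag{2}$$

It follows by adding $Ay$ to both sides of $\gamma^{-1}(x-y)-Ax\in By$.

## 3. Main results

The hypotheses are those of [3].

- **(C1)** $\Omega\neq\emptyset$.
- **(C2)** $A$ is monotone and $L$-Lipschitz continuous with $L>0$, and $B$ is maximally monotone.
- **(C2)′** $A$ is as in (C2), and $B$ is $\sigma$-strongly monotone with $\sigma>0$.
- **(C3)** $\zeta_1>0$, $\chi\in(0,1]$, $\psi\in(0,1)$, $\alpha\in(0,2)$ and $0\le\nu<\frac2{\alpha\chi}-1$. Moreover, $\xi_n\ge1$ and $\tau_n\ge0$ satisfy $\sum_n(\xi_n-1)<\infty$ and $\sum_n\tau_n<\infty$.

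**Algorithm 3.1** (Tan and Qin [3]). Take $u_0,u_1\in\mathcal H$. For $n=1,2,\dots$, compute

$$
\begin{aligned}
s_n&=\begin{cases}u_n,& n\text{ even},\\ u_n+\nu(u_n-u_{n-1}),& n\text{ odd},\end{cases}\\
p_n&=(I+\zeta_nB)^{-1}(s_n-\zeta_nAs_n),\\
d_n&=s_n-p_n,\qquad r_n=d_n-\zeta_n(As_n-Ap_n),\qquad \delta_n=\frac{\langle d_n,r_n\rangle}{\|r_n\|^2},\\
u_{n+1}&=(1-\chi)s_n+\chi(s_n-\alpha\delta_nr_n),
\end{aligned}
$$

and

$$\zeta_{n+1}=\min\left\{\frac{\psi\|d_n\|}{\|As_n-Ap_n\|},\ \xi_n\zeta_n+\tau_n\right\}. \tag{3}$$

The quotient in (3) is read as $+\infty$ if $As_n=Ap_n$, and we put $\delta_n=1$ if $r_n=0$.

**Remark 3.1.** By (2),

$$r_n/\zeta_n\in(A+B)p_n. \tag{4}$$

In [3] the algorithm stops when $p_n=s_n$. In that case $r_n=0$, so $p_n\in\Omega$ by (4). Our convention for $\delta_n$ lets us omit this test, and every infinite run in [3] is a run of Algorithm 3.1. Condition (C2)′ does not include maximality, so under (C2)′ a generated sequence means one for which the points $p_n$ exist.

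The first lemma removes the inertial term.

**Lemma 3.1.** *Assume (C3). Put $\lambda_n=\alpha\chi$ for odd $n$ and $\lambda_n=(1+\nu)\alpha\chi$ for even $n$. Then $\alpha\chi\le\lambda_n<2$,*

$$s_{n+1}=s_n-\lambda_n\delta_nr_n, \tag{5}$$

*and $u_{n+1}$ lies on the segment $[s_n,s_{n+1}]$.*

*Proof.* The bounds on $\lambda_n$ come from (C3). We have $u_{n+1}=s_n-\alpha\chi\delta_nr_n$. If $n$ is odd, then $s_{n+1}=u_{n+1}$. If $n$ is even, then $u_n=s_n$, so $s_{n+1}-s_n=(1+\nu)(u_{n+1}-s_n)$. □

For the rest of the section, fix $\theta\in(\psi,1)$ and put $m=\min\{\zeta_1,\psi/L\}$.

**Lemma 3.2.** *Assume (C3), and let $A$ be $L$-Lipschitz continuous. Then $\zeta_n\ge m$ for all $n$, and there is $N$ such that*

$$\|d_n-r_n\|\le\theta\|d_n\|,\quad\forall n\ge N. \tag{6}$$

*Proof.* The two entries in (3) are at least $\psi/L$ and $\zeta_n$, respectively, so $\zeta_n\ge m$ by induction. Hence $\zeta_{n+1}\le(1+\varepsilon_n)\zeta_n$, where $\varepsilon_n=\xi_n-1+\tau_n/m\ge0$ is summable. The sequence $\log\zeta_n+\sum_{k\ge n}\varepsilon_k$ is therefore nonincreasing and bounded below. Thus $\log\zeta_n$ converges, and $\zeta_n/\zeta_{n+1}\to1$. Now (6) follows, because (3) gives

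$$\|d_n-r_n\|=\zeta_n\|As_n-Ap_n\|\le\psi\frac{\zeta_n}{\zeta_{n+1}}\|d_n\|.\qquad\square$$

**Lemma 3.3.** *Assume (C3) and either (C2)′ or (C2), with $\sigma:=0$ in the latter case. Put $a=(1-\theta^2)\min_{i=1,2}\lambda_i(2-\lambda_i)\in(0,1)$ and $b=\alpha\chi m\sigma$. Then, for all $p\in\Omega$ and $n\ge N$,*

$$\|s_{n+1}-p\|^2\le\|s_n-p\|^2-a\|d_n\|^2-b\|p_n-p\|^2. \tag{7}$$

*Proof.* Since $\langle d_n,r_n\rangle=\delta_n\|r_n\|^2$, inequality (6) gives

$$(2\delta_n-1)\|r_n\|^2=\|d_n\|^2-\|d_n-r_n\|^2\ge(1-\theta^2)\|d_n\|^2. \tag{8}$$

Hence $2\delta_n\ge1$ (recall that $\delta_n=1$ if $r_n=0$). As $\delta_n^2\ge2\delta_n-1$, we also get $\delta_n^2\|r_n\|^2\ge(1-\theta^2)\|d_n\|^2$.

The operator $A+B$ satisfies the inequality of Definition 2.1 with constant $\sigma$. So (4) and $0\in(A+B)p$ give $\langle r_n,p_n-p\rangle\ge m\sigma\|p_n-p\|^2$.

Finally, (5) and $s_n-p=d_n+(p_n-p)$ yield

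$$\|s_{n+1}-p\|^2=\|s_n-p\|^2-\lambda_n(2-\lambda_n)\delta_n^2\|r_n\|^2-2\delta_n\lambda_n\langle r_n,p_n-p\rangle .$$

Inserting the preceding bounds and $\lambda_n\ge\alpha\chi$ proves (7). □

Both convergence theorems follow from (7).

**Theorem 3.1** (Weak convergence). *Under (C1), (C2) and (C3), every sequence $\{u_n\}$ generated by Algorithm 3.1 converges weakly to a point of $\Omega$.*

*Proof.* By (7), $\|s_n-p\|$ converges for each $p\in\Omega$, the sequence $\{s_n\}$ is bounded, and $d_n\to0$. By Lemma 3.2, $\|r_n/\zeta_n\|\le2\|d_n\|/m$ for $n\ge N$, so $r_n/\zeta_n\to0$.

Suppose that $s_{n_k}\rightharpoonup z$. Then also $p_{n_k}\rightharpoonup z$. Applying (2) with $x=z$ and $\gamma=1/(2L)$, we obtain a point $y$ with

$$w:=2L(z-y)-(Az-Ay)\in(A+B)y.$$

By (4) and monotonicity, $\langle w-r_n/\zeta_n,\,p_n-y\rangle\le0$. Passing to the limit along $n_k$ and using the Lipschitz bound on $A$, we get

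$$0\ge\langle w,z-y\rangle\ge L\|z-y\|^2. \tag{9}$$

Thus $y=z$ and $w=0$, which means that $z\in\Omega$.

If $z$ and $z'$ are two weak sequential cluster points of $\{s_n\}$, then both lie in $\Omega$, so

$$2\langle s_n,z-z'\rangle=\|s_n-z'\|^2-\|s_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Its limits along the two subsequences give $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. Hence $s_n\rightharpoonup z\in\Omega$. Since $u_{n+1}\in[s_n,s_{n+1}]$, we conclude that $u_n\rightharpoonup z$. □

**Theorem 3.2** (Linear convergence). *Under (C1), (C2)′ and (C3), problem (1) has a unique solution $p$, and every sequence $\{u_n\}$ generated by Algorithm 3.1 converges $R$-linearly to $p$.*

*Proof.* The solution is unique because $A+B$ is strongly monotone. Now $b>0$, so $\rho:=(1-\frac12\min\{a,b\})^{1/2}$ lies in $(0,1)$. Since $\|s_n-p\|^2\le2\|d_n\|^2+2\|p_n-p\|^2$, inequality (7) gives $\|s_{n+1}-p\|\le\rho\|s_n-p\|$ for $n\ge N$. As $u_{n+1}\in[s_n,s_{n+1}]$,

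$$\|u_{n+1}-p\|\le\|s_n-p\|\le\rho^{\,n-N}\|s_N-p\|,\quad\forall n\ge N.$$

The finitely many earlier terms affect only the constant in Definition 2.2. □

**Remark 3.2.** Lemma 3.1 applies the observation of [8] to this algorithm. The convergence of the step sizes, reproved in Lemma 3.2, is known from [5]. The expansion in Lemma 3.3 is the usual computation for relaxed projections [2, 10], and the bound $\delta_n\ge\frac12$ obtained from (8) is familiar in projection and contraction methods; see, e.g., [15]. Testing monotonicity against a resolvent point, as in (9), is a variant of Minty's device. The uniqueness of the cluster point is Opial's argument [7]. The passage from (7) to a contraction is the one used in [3, (31)].

## 4. An example

Since $u_{2n}=s_{2n}$, inequality (7) contains the Fejér property $\|u_{2n+2}-p\|\le\|u_{2n}-p\|$ for $p\in\Omega$ and $2n\ge N$. In [3, Lemma 3.5] this property is stated for all $n\ge1$. The following example shows that the restriction to large $n$ is necessary.

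**Example 4.1.** Let $\mathcal H=\mathbb R$, $Ax=\max\{x,0\}-1$ and $B=0$, so that $\Omega=\{1\}$. Take $\alpha=\chi=1$, $\nu=0$, $\psi=\frac12$, $\xi_n=1$, $\tau_n=0$, $\zeta_1=4$ and $u_0=u_1=-4$. Conditions (C1), (C2) and (C3) hold, and $u_{n+1}=p_n=u_n-\zeta_nAu_n$ whenever $r_n\neq0$. The first three iterations are as follows.

| $n$ | $u_n$ | $\zeta_n$ | $r_n$ | $\delta_n$ | $u_{n+1}$ |
|---|---|---|---|---|---|
| 1 | $-4$ | $4$ | $-4$ | $1$ | $0$ |
| 2 | $0$ | $4$ | $12$ | $-1/3$ | $4$ |
| 3 | $4$ | $1/2$ | $3/4$ | $2$ | $5/2$ |

Thus $|u_4-1|=\frac32>1=|u_2-1|$.

**Remark 4.1.** The derivation of [3, (12)] needs $\delta_n\ge0$, which fails here for $n=2$. By (8) it can fail only finitely often, so the two convergence theorems of [3] are unaffected.

## 5. Conclusions

Both convergence theorems of Tan and Qin follow from inequality (7) under their original hypotheses. Three steps account for the saving.

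1. The recursion (5) replaces the two-step estimates [3, (15)–(20)] and the separate treatment of odd iterates in each theorem.
2. The single line (8) replaces the estimates for $r_n$ and $\delta_n$ in [3, (5), (13), (14), (22)–(24), (29)]. It also lets one descent inequality cover both theorems, whereas the linear rates in [12, 13] require a further argument based on metric subregularity.
3. The test (9) replaces the maximality theorem for the sum, which is used in [3, 12, 13] and would be needed to apply [9, 10] to $A+B$.

The frameworks in [9, 10, 12, 13] cover other algorithms as well. The simplification claimed here concerns the two theorems of [3].
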